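\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\usepackage[a4paper,hmargin={3cm,.9in},height=10in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{example}[proposition]{Example}
\newtheorem{corollary}[proposition]{Corollary}
\newenvironment{proof}{\noindent\textit{Proof.}}
{\nolinebreak[4]\hfill$\blacksquare$\par\medskip}
\newcommand{\id}{\mathbf{1}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\re}{\operatorname{Re}}

\title{Undecidability of quantum advantage in decision problems with
three information sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite decision problems with imperfect recall, rational payoffs
and no chance moves. The decision maker measures one particle at each move,
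and the particles are prepared in a permutation-invariant state. We ask
whether she can do better than with exchangeable classical signals. We fix
the numbers of information sets and actions, leave the depth of the tree
unbounded, and classify all cases. With one information set there is never
an advantage. With two binary information sets an advantage is possible and
its existence is decidable. In every other case, starting with three binary
information sets or with one ternary and one binary, its existence is
undecidable, the optimal payoff is uncomputable, and no computable function
bounds the required dimension of the particles. The same holds for
permutationally invariant Bell inequalities with three binary measurements
per party, when the number of parties is part of the input. The proof uses
the theorem $\mathrm{MIP}^*=\mathrm{RE}$.
\end{abstract}

\section{Introduction}

Can entanglement compensate for a bad memory? Fr\c{a}ckiewicz
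\cite{frackiewicz} approached this question by applying the
Eisert-Wilkens-Lewenstein (EWL) protocol \cite{eisert} to the absentminded
driver \cite{piccione}. The driver gets one qubit for each intersection,
treats all the qubits alike, and can earn more than any mixed or behavioral
strategy allows. Cabello and Calsamiglia \cite{cabello} had obtained such a
gain by choosing the entangled state. Brandenburger and La Mura
\cite{brandenburger} observed that exchangeable classical signals give the
driver the same gain. They also exhibited trees, beginning with a chance
move, in which entanglement beats all classical signals. This leaves the
general question: \emph{given a decision problem, does entanglement help, by
how much, and how large must the particles be?}

We settle, for every fixed number of information sets and actions, whether
this question has an algorithmic answer. The model is that of one particle
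per move, a permutation-invariant state, and a measurement that depends only
on the current information set. With one information set entanglement never
helps. With two binary information sets it can help, even without chance
moves, and the optimum can be computed. In all other cases no algorithm can
tell whether it helps. Thus there is no effective quantum counterpart of
Kuhn's theorem \cite{kuhn}, in the sense of a test for the problems in which
classical strategies are optimal. The hard instances are close relatives of
the $n$-tuple driver of \cite{frackiewicz}: a motorway with one side road at
each exit. Their depth grows with the instance.

Undecidability enters through $\mathrm{MIP}^*=\mathrm{RE}$ \cite{ji}, a
theorem on two distinguishable players who receive random questions. It is
known to hold with questions of constant size \cite{natarajan}, and with
answers of constant size \cite{dong,lin}, but in each case the other alphabet
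grows. Fu, Miller and Slofstra \cite{fu} proved that exact membership in the
closed set of quantum correlations is undecidable for some fixed, large
alphabets. Three binary measurements per party are known to require infinite
dimension \cite{coladangelo,pauwels}, while two do not \cite{masanes}. In our
setting there are no random questions, the particles are anonymous, and each
gives one bit in answer to one of three measurements. A payoff can then depend
only on how many times each result occurs. We show that these counts suffice
to simulate the games of \cite{ji}. As a consequence, quantum violation is
undecidable for permutationally invariant Bell inequalities, the kind used to
test many-body systems \cite{tura}, with the smallest local alphabets for
which this is possible. To our knowledge neither statement was known.

\section{Preliminaries to game theory}

We use the definition adopted in \cite{frackiewicz}. It has no chance moves.

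\begin{definition}
A decision problem is a triple $\Gamma=\langle H,u,I\rangle$. Here $H$ is a
finite set of sequences of actions, called histories, that is closed under
taking initial segments. The function $u$ assigns a rational payoff to each
terminal history. The partition $I$ divides the nonterminal histories into
information sets, and the same actions are available after all histories of
one information set. The depth $n$ of $\Gamma$ is the greatest length of a
history.
\end{definition}

The problem has \emph{type} $(k_1,\dots,k_m)$, where all $k_s\geqslant2$, if
its information sets can be given distinct labels $s\in\{1,\dots,m\}$ so that
the set labelled $s$ has $k_s$ actions. Some labels may be unused. A history
may pass through one information set many times, which is called
absent-mindedness. Hence a fixed type contains problems of every depth. The
driver's problems have type $(2)$.

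A pure strategy selects one action for each information set. With
absent-mindedness, the natural classical benchmark is the following one
\cite{brandenburger}.

\begin{definition}
A classical strategy is a random sequence $(s_1,\dots,s_n)$ of pure strategies
whose law is invariant under permutations. The $j$-th move is made according
to $s_j$. The greatest expected payoff of a classical strategy is denoted by
$v_c(\Gamma)$.
\end{definition}

Mixed strategies are the case $s_1=\dots=s_n$. Behavioral strategies
\cite{isbell} are obtained from independent $s_j$. Every classical strategy is
a mixture of uniformly shuffled fixed lists. So $v_c(\Gamma)$ is the maximum
of finitely many rational numbers, and it can be computed.

\section{Quantum scheme for decision problems}

\begin{definition}\label{def:quantum}
A quantum strategy for a problem of depth $n$ consists of:
\begin{enumerate}
\item a finite-dimensional space $\mathcal H$, and a density operator $\rho$
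on $\mathcal H^{\otimes n}$ that is invariant under permutations of the
factors;
\item a measurement (POVM) $(M^s_a)_a$ on $\mathcal H$ for each information
set $s$, indexed by its actions.
\end{enumerate}
A terminal history $(a_1,\dots,a_l)$ whose moves are made at the information
sets $s_1,\dots,s_l$ has probability
\[
\operatorname{tr}\rho\,\bigl(M^{s_1}_{a_1}\otimes\dots\otimes
M^{s_l}_{a_l}\otimes\id^{\otimes(n-l)}\bigr).
\]
The supremum of the expected payoff is denoted by $v_q(\Gamma)$. We say that
$\Gamma$ has a quantum advantage if $v_q(\Gamma)>v_c(\Gamma)$.
\end{definition}

Invariance ensures that the particles carry no information about the number
of the move. Classical strategies are the case of diagonal operators, so
$v_c\leqslant v_q$. The driver's strategies in \cite{frackiewicz} are also
included, because the final EWL state $J^\dag U^{\otimes n}J|0\rangle^{\otimes
n}$ is permutation invariant and is measured qubit by qubit. We do not allow a
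joint gate such as $J^\dag$ \emph{after} operations that depend on the
information sets, since it would pass information between moves.

We use three standard facts. The measurements can be taken projective, by
applying the same Naimark dilation to every particle. A mixture of strategies
is a strategy on the direct sum of their spaces. Finally, suppose that we have
any state on $\mathcal H_1\otimes\dots\otimes\mathcal H_n$, with different
measurements on different factors. We obtain a strategy on $\mathcal
H=\bigoplus_j\mathcal H_j$ by shuffling the particles uniformly. We call this
\emph{symmetrization}. It preserves the expectation of every expression in the
measurement operators that is symmetric in the particles.

Our main result is the following classification.

\begin{theorem}\label{thm:main}
Fix a type $(k_1,\dots,k_m)$ and consider all decision problems of this type,
of arbitrary depth $n$.
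\begin{enumerate}
\item[(i)] If $m=1$, no problem has a quantum advantage.
\item[(ii)] If the type is $(2,2)$, some problems have a quantum advantage.
The value $v_q$ is attained with $\dim\mathcal H\leqslant2n$. It is an
algebraic number that can be computed from $\Gamma$, and the existence of an
advantage is decidable.
\item[(iii)] For every other type, the existence of a quantum advantage is
undecidable, and is Turing equivalent to the halting problem. No algorithm
computes $v_q$ within additive error $1$. There is no computable function $f$
such that every $\Gamma$ with an advantage has a strategy with $\dim\mathcal
H\leqslant f(\Gamma)$ and payoff above $v_c(\Gamma)$.
\end{enumerate}
\end{theorem}

\section{Decision problems with imperfect recall via entangled particles}

\subsection{One or two information sets}

If there is one information set, we may measure all $n$ particles in advance.
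The result is an exchangeable sequence of actions, that is, a classical
strategy. This proves part (i).

With two information sets the situation changes. Bell's theorem normally needs
random choices of measurements. The next example shows that exchangeability
can take their place. It is built on Cabello's argument for the W state
\cite{cabelloW}.

\begin{example}\label{ex:w}
Let the information set $\mathsf x$ have actions $+,-$ and let $\mathsf z$
have actions $0,1$. Every play has three moves. The histories $\emptyset$,
$(+)$, $(+,+)$ belong to $\mathsf x$ and the other nonterminal histories
belong to $\mathsf z$. The nonzero payoffs are
\[
u(+,+,-)=1,\qquad u(+,-,0)=-2,\qquad u(-,1,1)=-1 .
\]
Then $v_c=0$ and $v_q\geqslant1/24$.
\end{example}

Indeed, write the pure strategy $s_j$ as $(x_j,z_j)$. If
$(x_1,x_2,x_3)=(+,+,-)$, then $z_1=0$, or $z_2=0$, or $z_1=z_2=1$. By
exchangeability,
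\[
\Pr(+,+,-)\leqslant2\Pr(+,-,0)+\Pr(-,1,1).
\]
So $v_c\leqslant0$, and always playing $+$ gives $0$. Now take the state
$(|100\rangle+|010\rangle+|001\rangle)/\sqrt3$ and measure $\sigma_x$ at
$\mathsf x$ and $\sigma_z$ at $\mathsf z$. Both negative payoffs have
probability $0$, and the positive one has probability $1/24$.

The rest of part (ii) follows by the argument of Masanes \cite{masanes}.

\begin{proposition}
For type $(2,2)$ the value $v_q$ is attained with $\dim\mathcal
H\leqslant2n$. It is algebraic, and it can be computed exactly.
\end{proposition}

\begin{proof}
The expected payoff is $\operatorname{tr}\rho B$, where $B$ is the payoff
operator averaged over all permutations of the particles. By Jordan's lemma,
two projections split $\mathcal H$ into invariant subspaces of dimension at
most two. The operator $B$ is block diagonal with respect to the products of
these subspaces. After doubling the one-dimensional subspaces, we see that
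$v_q$ is at most the largest eigenvalue of $B$ on $(\mathbb C^2)^{\otimes n}$,
maximized over one pair of projections for each qubit. This maximum exists by
compactness. Symmetrization turns a maximizer into a strategy of dimension
$2n$. The maximum is defined by a first-order formula over the reals with
rational coefficients, so Tarski's algorithm \cite{tarski} computes it as an
algebraic number.
\end{proof}

\subsection{Three information sets}

We first treat type $(2,2,2)$. Call the information sets $\mathsf z$, $\mathsf
x$, $\mathsf q$, and denote their projections by $(Z_0,Z_1)$, $(X_+,X_-)$ and
$(Q,\id-Q)$. Put $Z=Z_0-Z_1$ and $X=X_+-X_-$. A superscript $(k)$ refers to
particle $k$.

The plan is as follows. Two particles will play a nonlocal game, and the
others will be qubits. The number of qubits in state $|1\rangle$ will label
the steps of a computation on the two players' state. We test the initial step
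exactly. We give each later step a much smaller amplitude than the previous
one, which lets us test it approximately. All tests are linear equations for
the probabilities of the results, and a separating hyperplane turns them into
payoffs. Storing the steps of a computation in superposition, and separating
them by scale, are ideas familiar from history states and perturbation gadgets
\cite{kempe}. Replacing a polynomial by linear conditions on auxiliary vectors
goes back to Pisier \cite{pisier}.

\subsubsection{The driver with side roads.}

An \emph{event} is a multiset $\mathsf e$ of $n$ letters from
$\{Z_0,Z_1,X_+,X_-,Q\}$. We write it as a monomial and omit the letters $Z_0$.
Let $p(\mathsf e)$ be the probability that particles $1,\dots,n$ give these
results in a specified order. It does not depend on the order.

Fix an integer $W\geqslant7$. Let $\mathcal E$ be the set of events with at
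least one $Z_1$ and at most $W$ letters different from $Z_0$. For
$n\geqslant W$ its size $N$ depends only on $W$, and $N\geqslant W$. We take
\[
n=W+N .
\]
Let $\mathcal C\subset\mathbb R^{\mathcal E}$ be the closure of the set of
vectors $p=(p(\mathsf e))_{\mathsf e\in\mathcal E}$ given by quantum
strategies with $n$ particles. It is compact and convex. It contains $0$,
which is obtained when every particle has $Z_1=1$.

\begin{lemma}\label{lem:tree}
From $y\in\mathbb Q^{\mathcal E}$ one can construct a problem $\Gamma_y$ of
type $(2,2,2)$ and depth $n$ whose expected payoff is $p(Z_1^n)+y\cdot p$. It
satisfies
\[
1\leqslant v_c(\Gamma_y)\leqslant v_q(\Gamma_y)
=\max\Bigl\{1,\ \max_{p\in\mathcal C}y\cdot p\Bigr\}.
\]
\end{lemma}

\begin{proof}
List the events of $\mathcal E$ as $\mathsf e_1,\dots,\mathsf e_N$. Each has
at least $N$ letters $Z_0$ and at least one $Z_1$. So we can order $\mathsf
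e_k$ to begin with $k$ letters $Z_0$ followed by $Z_1$. Put $\mathsf
e_0=Z_1^n$.

The motorway consists of the histories $0^k$, $0\leqslant k\leqslant N$, all
in $\mathsf z$. After taking the exit $0^k1$, the driver meets the information
sets of the remaining letters of $\mathsf e_k$, one after another. If she
takes all the actions named by these letters, she receives $y(\mathsf e_k)$
for $k\geqslant1$, and $1$ for $k=0$. Any other action on a side road ends the
play with payoff $0$, and so does the history $0^{N+1}$. The expected payoff
is as stated. Always playing $1$ at $\mathsf z$ gives $1$.

Let $\Pi=Z_1^{\otimes n}$. Each event of $\mathcal E$ contains $Z_0$, so its
operator annihilates $\Pi$. Therefore the invariant operator
$(\id-\Pi)\rho(\id-\Pi)$, whose trace is $1-p(Z_1^n)$, gives the same vector
$p$ as $\rho$. Thus $y\cdot p\leqslant(1-p(Z_1^n))\max_{p'\in\mathcal C}y\cdot
p'$. This gives the upper bound on $v_q$, and the lower bound is clear.
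\end{proof}

\subsubsection{The halting problem in terms of two operators.}

We use the following form of $\mathrm{MIP}^*=\mathrm{RE}$.

\begin{proposition}[\cite{ji}]\label{prop:mip}
From a Turing machine $\mathcal T$ one can compute a set
$K=\{1,\dots,\kappa\}$, a partition of $K$ into blocks $K_1,K_2,\dots$, and a
set $\mathcal F\subset K\times K$ with these properties.
\begin{enumerate}
\item[(a)] If $\mathcal T$ halts, there are projections $\pi_k$ on some
$\mathbb C^D$ such that $\sum_{k\in K_x}\pi_k=\id$ for all $x$, and
$\pi_k\pi_l=0$ for all $(k,l)\in\mathcal F$.
\item[(b)] If $\mathcal T$ does not halt, then for every unital C*-algebra
$\mathfrak B$, all POVMs $(M_k)_{k\in K_x}$ in $\mathfrak B$ and every state
$\omega$ on $\mathfrak B\otimes_{\min}\mathfrak B$, we have
$\omega(M_k\otimes M_l)>0$ for some $(k,l)\in\mathcal F$.
\end{enumerate}
\end{proposition}

The blocks are the questions of the game in \cite{ji}, their elements are the
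answers, and $\mathcal F$ lists the losing pairs. In the halting case the game
has a perfect finite-dimensional strategy that is projective and consistent.
Restricting it to the support of the state gives (a); see also
\cite{mousavi}. In the other case the value is at most $1/2$. This gives (b),
because correlations from the minimal tensor product are limits of
finite-dimensional ones \cite{fritz,junge}.

From now on, let $\mathfrak B$ be the universal unital C*-algebra generated by
two positive contractions $a,b$. Let $\mathcal D$ be the unital algebra over
$\mathbb Q$ generated by the four self-adjoint elements
\begin{equation}\label{eq:gens}
a\otimes a,\quad(\id-a)\otimes(\id-a),\quad b\otimes b,\quad
(\id-b)\otimes(\id-b).
\end{equation}
It contains $a\otimes\id+\id\otimes a$, and hence every rational symmetric
polynomial in $a\otimes\id$ and $\id\otimes a$. The same holds for $b$. In
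particular $g\otimes g\in\mathcal D$ whenever $g$ is a product of rational
polynomials in $a$ and rational polynomials in $b$.

\begin{lemma}\label{lem:algebra}
From $\mathcal T$ one can compute self-adjoint elements
$\Theta_0,\Theta_1\in\mathcal D$ with these properties.
\begin{enumerate}
\item[(a)] If $\mathcal T$ halts, there are two finite-dimensional
representations of $\mathfrak B$ in which $b$ is a projection, and a unit
vector $\varphi$ in their tensor product, such that $(b\otimes
b)\varphi=\varphi$ and $\langle\varphi|\Theta_i|\varphi\rangle=i$ for $i=0,1$.
\item[(b)] If $\mathcal T$ does not halt, there is $\delta>0$ such that every
state $\omega$ on $\mathfrak B\otimes_{\min}\mathfrak B$ satisfies
$|\omega(\Theta_0)|+|\omega(\Theta_1)-1|\geqslant\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define polynomials in $a$ by $f_0=\id$, $f_1=4a-2$ and
$f_{j+1}=f_1f_j-f_{j-1}$. For $k\in K$ put
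\[
g_k=bf_1bf_{2k+1}b,\qquad c_k=g_kg_k^*.
\]
Put also
\[
s_x=\sum_{k\in K_x}c_k,\qquad T_x=\sum_{k\in K_x}g_k\otimes g_k,\qquad
\Phi=\sum_{j=0}^{2\kappa+1}f_j\otimes f_j .
\]
Let $\mathcal L\subset\mathcal D$ consist of the following elements:
\begin{enumerate}
\item $(a\otimes\id-\id\otimes a)^2$ and $(b\otimes\id-\id\otimes b)^2$;
\item $c_kc_l\otimes c_kc_l$, for $(k,l)\in\mathcal F$ and for distinct $k,l$
in one block;
\item $g_k\otimes g_k-c_k\otimes c_k$ for all $k$, and $T_x-T_1$ for all $x$.
\end{enumerate}
Define $\Theta_0=\sum_{T\in\mathcal L}\Phi^*T^*T\Phi$ and
$\Theta_1=\Phi^*T_1^*T_1\Phi$.

A vector $\chi$ is annihilated by the two elements in item 1 exactly when the
two copies of $a$ agree on it, and so do the two copies of $b$. In that case
every real polynomial $g$ in $a,b$ satisfies
\begin{equation}\label{eq:sync}
(\id\otimes g)\chi=(g^*\otimes\id)\chi,\qquad
(g\otimes g)\chi=(gg^*\otimes\id)\chi=(\id\otimes gg^*)\chi .
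\end{equation}

(a) Take the $\pi_k$ of Proposition \ref{prop:mip} and put $\pi_0=\id$. Work
on $\mathbb C^{2\kappa+2}\otimes\mathbb C^D$. Choose $a$ so that $f_1$ is the
adjacency matrix of the path with vertices $|0\rangle,\dots,|2\kappa+1\rangle$,
tensored with $\id$. Let
\[
b=|0\rangle\langle0|\otimes\id+
\sum_{k=0}^{\kappa}|2k+1\rangle\langle2k+1|\otimes\pi_k .
\]
Then $f_j|0\rangle=|j\rangle$ for $j\leqslant2\kappa+1$. For odd $j$ the
symmetric matrix $f_j$ exchanges even and odd vertices. Hence
\[
bf_{2k+1}b=\bigl(|2k+1\rangle\langle0|+|0\rangle\langle2k+1|\bigr)\otimes\pi_k .
\]
For $k\geqslant1$ it follows that $g_k=|1\rangle\langle2k+1|\otimes\pi_k$ and
$c_k=|1\rangle\langle1|\otimes\pi_k$.

Use the complex conjugate representation on the second factor. Let
$\varphi=|0\rangle|0\rangle\otimes\Omega$, where
$\Omega=D^{-1/2}\sum_i|i\rangle|i\rangle$. Then
$\chi=\Phi\varphi=\sum_j|j\rangle|j\rangle\otimes\Omega$ satisfies
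(\ref{eq:sync}). So it is annihilated by all of $\mathcal L$, and
$T_1\chi=|1\rangle|1\rangle\otimes\Omega$ is a unit vector.

(b) By compactness of the state space, it suffices to exclude a state with
$\omega(\Theta_0)=0$ and $\omega(\Theta_1)=1$. Let $\varphi$ be the cyclic
vector of such a state and put $\chi=\Phi\varphi$. Then $\mathcal L$
annihilates $\chi$, and $\|T_1\chi\|=1$.

By (\ref{eq:sync}), the closed left ideal $\{g:(g\otimes\id)\chi=0\}$ of
$\mathfrak B$ is two-sided. Modulo this ideal, items 2 and 3 say that the
$c_k$ are projections, that those in one block are orthogonal, that all $s_x$
equal $s_1$, and that $c_kc_l=0$ for $(k,l)\in\mathcal F$. The same holds
modulo the corresponding ideal of the second factor.

Let $r(t)=\max\{1,t\}^{-1/2}$. The positive elements $r(s_x)c_kr(s_x)$, $k\in
K_x$, have sum at most $\id$. Add the remainder to one of them to obtain a
POVM $(M_k)_{k\in K_x}$. Modulo either ideal we have $M_ks_1=c_k$. Moreover
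$T_1\chi=(s_1\otimes s_1)\chi$. So for $(k,l)\in\mathcal F$,
\[
(M_k\otimes M_l)T_1\chi=(c_k\otimes c_l)\chi=(c_kc_l\otimes\id)\chi=0 .
\]
The state defined by $T_1\chi$ contradicts Proposition \ref{prop:mip}(b).
\end{proof}

We now break $\Theta_0$ and $\Theta_1$ into elementary steps. For two
particles with arbitrary projective measurements put
\[
P=Z_0\otimes Z_0,\qquad
\mathcal U=\{\id\}\cup\bigl\{\id-2\,Y\otimes Y:\ Y\in\{X_+,X_-,Q,\id-Q\}\bigr\}.
\]
The elements of $\mathcal U$ are unitary. On $\ran Z_0$ we represent
$\mathfrak B$ by $a=Z_0X_+Z_0$ and $b=Z_0QZ_0$. On $\ran P$ the operators
$PUP$, $U\in\mathcal U$, are then $\id$ and the four operators $\id-2T$ with
$T$ in (\ref{eq:gens}). So each $\Theta_i$ is a rational combination of
products of these operators.

It follows that we can compute a number $R\geqslant1$ and, for each
$r=1,\dots,R$, an index $s(r)<r$, an element $U_r\in\mathcal U$ and rationals
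$\lambda_{0,r},\lambda_{1,r}$, with the following property. For every
$\varphi_0\in\ran P$ the vectors
\begin{equation}\label{eq:steps}
\varphi_r=U_rP\varphi_{s(r)}
\end{equation}
satisfy
\begin{equation}\label{eq:theta}
\langle\varphi_0|\Theta_i|\varphi_0\rangle=
\sum_{r=1}^R\lambda_{i,r}\re\langle\varphi_r|\varphi_0\rangle\qquad(i=0,1),
\end{equation}
and $\varphi_{s(r)}\in\ran P$ whenever $U_r\neq\id$. To see this, compute each
product factor by factor. A factor $PUP$ takes two steps, the first with $U$
and the second with $\id$. The empty product takes one step with $\id$.

We now fix the parameters
\[
w_r=8\cdot2^r-5\quad(0\leqslant r\leqslant R),\qquad W=w_R+4 .
\]
This determines $\mathcal E$ and $n$. Put $h=n-2$ and $d_r=\binom h{w_r}$.
Note that $w_0=3$ and $h\geqslant W$.

\subsubsection{Finding the two players.}

We must deal with all points of $\mathcal C$, including limits. Let $\mathfrak
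A$ be the universal unital C*-algebra generated by three projections
$Z_0,X_+,Q$. A projective quantum strategy defines a permutation-invariant
state on the $n$-fold minimal tensor power of $\mathfrak A$. These states form
a weak* compact set, so every point of $\mathcal C$ comes from one of them.

A \emph{limit strategy} is a positive multiple of such a state. We work in its
GNS representation, with cyclic vector $\psi$. The operators of different
particles commute, and $p(\mathsf e)$ is the squared norm of the corresponding
projection of $\psi$.

We call $\sum_kZ_1^{(k)}$ the \emph{count}. The component of $\psi$ with count
$j$ has squared norm $\nu_j=\binom nj\,p(Z_1^j)$. \emph{Window} $r$ is the set
of counts $\{w_r,w_r+1,w_r+2\}$, and $E_r$ is its spectral projection.

A \emph{standard subspace} for a pair of particles is a subspace $(\mathbb
C^2)^{\otimes h}\otimes\mathcal M$ that is invariant under all measurement
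operators and has the following form. The pair acts on $\mathcal M$. The other
$h$ particles act on their qubits by $Z=\sigma_z$, $X=\sigma_x$, $Q=0$. Let
$D_w\in(\mathbb C^2)^{\otimes h}$ be the sum of all basis vectors with $w$
ones. Then $\|D_{w_r}\|^2=d_r$, and $D_{w_r}\otimes\varphi$ lies in window
$r$.

The next lemma is a self-test of a Dicke state. For such tests with labelled
parties see \cite{supic,fadel,dicke}. Here the test must also locate two
anonymous particles while leaving their measurements free.

\begin{lemma}\label{lem:find}
Suppose that a limit strategy satisfies
\begin{equation}\label{eq:test}
\begin{gathered}
p(Q^2Z_1^j)=0\quad(j=2,4,5),\qquad p(Q^3Z_1^j)=0\quad(j=2,3),\\
p(Q^2Z_1^2X_+X_-)=0,\qquad 8\tbinom n2\,p(Q^2Z_1^2X_+^2X_-)=1,\\
\nu_3=d_0,\qquad\nu_4=\nu_5=0 .
\end{gathered}
\end{equation}
Then there are mutually orthogonal standard subspaces $(\mathbb C^2)^{\otimes
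h}\otimes\mathcal M_{ij}$, one for each pair $i<j$, and vectors
$\varphi^{ij}\in\mathcal M_{ij}$, such that
\[
E_0\psi=\sum_{i<j}D_3\otimes\varphi^{ij},\qquad
\sum_{i<j}\|\varphi^{ij}\|^2=1,\qquad P\varphi^{ij}=\varphi^{ij}.
\]
\end{lemma}

\begin{proof}
Fix $i<j$ and let $O$ be the set of the other $h$ particles. For $S\subset O$
put
\[
\xi_S=Q^{(i)}Q^{(j)}\prod_{k\in S}Z_1^{(k)}\prod_{k\in O\setminus
S}Z_0^{(k)}\,\psi .
\]
By (\ref{eq:test}), $\xi_S=0$ when $|S|\in\{2,4,5\}$. Below, $S$ and $T$ are
subsets of $O$ with $|S|=3$ and $|T|=2$.

\smallskip
\emph{The other particles are qubits.} Let $k,l\in O\setminus T$ be distinct.
The condition $p(Q^2Z_1^2X_+X_-)=0$, used in both orders, gives
\begin{equation}\label{eq:xx}
(X^{(k)}-X^{(l)})(\xi_{T\cup k}+\xi_{T\cup l})=0 .
\end{equation}
On one particle put $C=(XZ+ZX)/2$ and $Y=X-CZ$. Then $C$ commutes with $X$ and
$Z$, while $Y$ anticommutes with $Z$ and $Y^2=\id-C^2$. Separating
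(\ref{eq:xx}) according to the values of $Z^{(k)}$ and $Z^{(l)}$, we get
\begin{equation}\label{eq:cy}
(C^{(k)}+C^{(l)})\,\xi_{T\cup k}=0,\qquad
Y^{(k)}\xi_{T\cup k}=Y^{(l)}\xi_{T\cup l}=:\zeta_T .
\end{equation}
Thus $(C^{(k)}+C^{(l)})\zeta_T=0$ for all distinct $k,l\in O\setminus T$.
Using three such indices, we find that $C^{(k)}\zeta_T=0$.

By the first equation of (\ref{eq:cy}), the vector $\xi''_S=(C^{(k)})^2\xi_S$
is the same for all $k\in O$. Put $\xi'_S=\xi_S-\xi''_S=(Y^{(k)})^2\xi_S$. For
$k\in S$ we have $C^{(k)}\xi'_S=Y^{(k)}C^{(k)}\zeta_{S\setminus k}=0$. By
(\ref{eq:cy}), the other $C^{(l)}$ annihilate $\xi'_S$ as well. Hence
$\xi'_S=G\xi_S$, where $G$ is the projection onto the common kernel of the
$C^{(k)}$, $k\in O$.

On $\ran G$ each pair $X^{(k)},Z^{(k)}$, $k\in O$, anticommutes. Therefore
$\ran G=(\mathbb C^2)^{\otimes h}\otimes\mathcal N$, with these operators
acting as Pauli matrices and with particles $i,j$ acting on $\mathcal N$.
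Write $\xi'_S=|S\rangle\otimes\varphi_S$, where $|S\rangle$ is the basis
vector with ones on $S$. The second equation of (\ref{eq:cy}) gives
$\varphi_{T\cup k}=\varphi_{T\cup l}$. So all $\varphi_S$ equal one vector
$\varphi^{ij}$, and
\[
\xi^{ij}:=\sum_{|S|=3}\xi'_S=D_3\otimes\varphi^{ij}.
\]

\emph{The norm of $\varphi^{ij}$.} We have
$(Y^{(k)})^2\xi''_S=(C^{(k)})^2\xi'_S=0$. So
$X^{(k)}\xi''_S=C^{(k)}Z^{(k)}\xi''_S$, and by (\ref{eq:cy}) this vector is
the same for all $k\in O$. Hence $X_+^{(k)}X_-^{(l)}\xi''_S=0$ for $k\neq l$.
The event $Q^2Z_1^2X_+^2X_-$ involves only the $\xi$'s indexed by sets of
sizes $2$ to $5$, and we have just shown that the $\xi''_S$ do not contribute.
Since $\langle{+}{+}{-}|(|100\rangle+|010\rangle+|001\rangle)=8^{-1/2}$, its
probability is $\|\varphi^{ij}\|^2/8$. Thus $\|\varphi^{ij}\|^2=1/\binom n2$.

\smallskip
\emph{The standard subspace.} The conditions on $Q^3Z_1^2$ and $Q^3Z_1^3$ give
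$Q^{(k)}\xi_S=0$, for $k\in S$ and for $k\in O\setminus S$ respectively.
Writing $\xi'_S=(Y^{(l)})^2\xi_S$ with $l\neq k$, we get $Q^{(k)}\xi'_S=0$.
Every basis vector of $(\mathbb C^2)^{\otimes h}$ is obtained from some
$|S\rangle$ by flipping qubits other than $k$. So $Q^{(k)}$ annihilates
$(\mathbb C^2)^{\otimes h}\otimes\varphi^{ij}$.

Let $\mathcal M_{ij}$ be the closed subspace generated from $\varphi^{ij}$ by
the measurement operators of $i$ and $j$. Then $\mathcal K_{ij}=(\mathbb
C^2)^{\otimes h}\otimes\mathcal M_{ij}$ is a standard subspace, and $\xi^{ij}$
is cyclic for it.

\smallskip
\emph{Different pairs.} If $\{i',j'\}\neq\{i,j\}$, choose
$k\in\{i',j'\}\setminus\{i,j\}$. Then $Q^{(k)}$ fixes $\xi^{i'j'}$ and
annihilates $\mathcal K_{ij}$. So $\xi^{i'j'}\perp\mathcal K_{ij}$, and by
invariance $\mathcal K_{i'j'}\perp\mathcal K_{ij}$.

Each $\xi^{ij}$ is the image of $\psi$ under an orthogonal projection, and it
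lies in window $0$. Hence $\langle\xi^{ij}|E_0\psi\rangle=\|\xi^{ij}\|^2$, and
\[
\Bigl\|E_0\psi-\sum_{i<j}\xi^{ij}\Bigr\|^2
=\|E_0\psi\|^2-\sum_{i<j}\|\xi^{ij}\|^2=d_0-d_0=0 .
\]
Finally, $\nu_4=\nu_5=0$ gives $P\varphi^{ij}=\varphi^{ij}$.
\end{proof}

\subsubsection{Moving between windows.}

Consider commuting variables $\alpha,\beta,\gamma,\tau$ and put
\[
\ell=\alpha Z_0+\beta Z_1+\gamma X+\tau Q .
\]
Let $\Lambda$ be a rational linear functional on the homogeneous polynomials
of degree $n$. Applying it to $\ell^{\otimes n}$ gives a self-adjoint operator
$V=\Lambda(\ell^{\otimes n})$ that is symmetric in the particles. Its
expectation $\langle V\rangle$ is a rational combination of probabilities of
events. The next lemma shows that such an operator can perform a step
(\ref{eq:steps}) on the two players, although it does not single them out.

\begin{lemma}\label{lem:move}
For $0\leqslant s<r\leqslant R$ and $U\in\mathcal U$ one can compute $\Lambda$
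such that $V=V(s,r,U)$ has these properties.
\begin{enumerate}
\item[(a)] Only events of $\mathcal E$ occur in $\langle V\rangle$. In every
limit strategy, $V$ annihilates all vectors of count less than $w_s-2$ or
greater than $w_r+4$.
\item[(b)] In a standard subspace, suppose that $P\varphi=\varphi$ or that
$U=\id$. Then
\[
V(D_{w_s}\otimes\varphi)-D_{w_r}\otimes UP\varphi
\]
is orthogonal to all windows.
\item[(c)] In a standard subspace, $\langle
D_{w_t}\otimes\varphi|V|D_{w_{t'}}\otimes\varphi'\rangle=0$ for all
$\varphi,\varphi'$, unless $\{t,t'\}=\{s,r\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $w=w_s$ and $w'=w_r$, so that $w\geqslant3$ and $w'\geqslant w+8$. In a
standard subspace,
\begin{equation}\label{eq:expand}
V(D_w\otimes\varphi)=\sum_jD_j\otimes\Lambda(F_j\;\ell\otimes\ell)\varphi,
\end{equation}
where
\[
F_j=\sum_i\binom ji\binom{h-j}{w-i}\alpha^{h-j-w+i}\beta^i\gamma^{j+w-2i}.
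\]
Here $i$ is the number of qubits that equal $1$ both before and after the
operation. Define the \emph{grade} of a monomial as $2\deg_\beta+\deg_\gamma$.
Every monomial of $F_j$ has grade $j+w$.

Let $\mu_{ce}=\alpha^{2-c-e}\gamma^c\tau^e$, where $c,e\geqslant0$ and
$c+e\leqslant2$. Let $L_{ce}$ be the coefficient of $\mu_{ce}$ in
$\ell\otimes\ell$. The other coefficients of $\ell\otimes\ell$ contain $Z_1$,
so they annihilate $\ran P$. On $\ran Z_0$ the operators $\id$, $X_\pm$ and
$\id-Q$ agree with $Z_0$, $(Z_0\pm X)/2$ and $Z_0-Q$. Therefore $UP=\sum
u_{ce}L_{ce}P$, with rational $u_{ce}$ that depend only on the choice of $U$.
To obtain (b) for $\varphi\in\ran P$ it suffices to arrange
\begin{equation}\label{eq:interp}
\Lambda(F_j\,\mu_{ce})=
\begin{cases}u_{ce},&j=w',\\0,&j\neq w'.\end{cases}
\end{equation}

Group these equations by the pair $(e,g)$, where $g=j+c$. The polynomials in
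one group are combinations of the monomials
\[
m_i=\alpha^{n-g-w+i-e}\beta^i\gamma^{g+w-2i}\tau^e,\qquad i\leqslant w .
\]
Different groups involve different monomials. If all right-hand sides in a
group vanish, we put $\Lambda=0$ on its monomials. Otherwise $w'\leqslant
g\leqslant w'+2-e$, and the group has at most three equations, with
$j\in\{g,g-1,g-2\}$. We let $\Lambda$ be nonzero only on
$m_{w-2},m_{w-1},m_w$. The coefficients of these monomials in $F_j\mu_{ce}$
are the nonzero number $\binom j{w-2}$ multiplied by
\[
\frac{(h-j)(h-j-1)}2,\qquad\frac{(j-w+2)(h-j)}{w-1},\qquad
\frac{(j-w+2)(j-w+1)}{w(w-1)} .
\]
These three quadratic polynomials in $j$ are linearly independent, as one sees
by evaluating them at $j=h$ and $j=w-2$. Their values at three distinct points
thus form an invertible matrix. So (\ref{eq:interp}) can be solved.

Now let $U=\id$ and let $\varphi$ be arbitrary. Only $u_{00}=1$ is nonzero, so
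$\Lambda$ is supported on monomials of grade $w+w'$ that do not contain
$\tau$. The additional terms of (\ref{eq:expand}) come from
\[
F_{w'-2}\,\alpha\beta,\qquad F_{w'-3}\,\beta\gamma,\qquad F_{w'-4}\,\beta^2 .
\]
The first polynomial contains the monomial
$\alpha^{n-w'+1}\beta^{w+1}\gamma^{w'-w-2}$, which occurs nowhere in
(\ref{eq:interp}). We choose the value of $\Lambda$ on this monomial so that
$\Lambda(F_{w'-2}\,\alpha\beta)=0$. The other two terms give vectors with
counts between $w'-4$ and $w'-1$, which belong to no window. This proves (b).

Every monomial in the support of $\Lambda$ has $\deg_\beta\geqslant
w-2\geqslant1$ and $\deg_\alpha\geqslant n-w'-4$. This proves (a).

Every such monomial has grade between $w+w'$ and $w+w'+2$. The matrix element
in (c) involves only grades between $w_t+w_{t'}$ and $w_t+w_{t'}+4$. Unless
$\{t,t'\}=\{s,r\}$, the sums $w_t+w_{t'}$ and $w+w'$ differ by a nonzero
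multiple of $8$. This proves (c).
\end{proof}

\subsubsection{The linear system.}

For a rational $\varepsilon\in(0,1)$ define the amplitudes
\[
\varepsilon_r=\varepsilon^{\,8^{R-r}},\qquad\eta_0=1,\qquad
\eta_r=\varepsilon_1\varepsilon_2\cdots\varepsilon_r .
\]
Our system consists of the equations (\ref{eq:test}) and the following ones:
\begin{gather}
\nu_j=0\quad\text{for every }j\in\{1,\dots,W\}\text{ outside the windows},
\label{eq:gaps}\\[1mm]
\frac{\nu_{w_r}+\nu_{w_r+1}+\nu_{w_r+2}}{\eta_r^2d_r}
=\frac{\nu_{w_s}}{\eta_s^2d_s}
=\frac{\langle V(s,r,U_r)\rangle}{2\eta_s\eta_rd_r}
\qquad(1\leqslant r\leqslant R,\ s=s(r)),\label{eq:prop}\\[1mm]
\sum_{r=1}^R\lambda_{i,r}\frac{\langle V(0,r,\id)\rangle}{2\eta_rd_r}=i
\qquad(i=0,1).\label{eq:out}
\end{gather}
All of them are rational linear equations for $p\in\mathbb R^{\mathcal E}$. We
write the system as $\mathbf A_\varepsilon p=\mathbf b$, and we put
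$\theta=1/\sum_{r=0}^Rd_r$.

\begin{proposition}\label{prop:system}
\begin{enumerate}
\item[(a)] If $\mathcal T$ halts, then for every $\varepsilon$ there is a
quantum strategy with $\mathbf A_\varepsilon p=\theta\mathbf b$. It can be
chosen projective and with $Q\leqslant Z_0$.
\item[(b)] If $\mathcal T$ does not halt and $\varepsilon$ is small enough,
then no $p\in\mathcal C$ satisfies $\mathbf A_\varepsilon p=\theta\mathbf b$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Take the two representations and the vector $\varphi_0=\varphi$ from Lemma
\ref{lem:algebra}(a). Double each representation space and put
\[
Z_0=\begin{pmatrix}\id&0\\0&0\end{pmatrix},\qquad
X_+=\begin{pmatrix}a&\sqrt{a-a^2}\\\sqrt{a-a^2}&\id-a\end{pmatrix},\qquad
Q=\begin{pmatrix}b&0\\0&0\end{pmatrix}.
\]
These are projections with $Q\leqslant Z_0$, $Z_0X_+Z_0=a$ and $Z_0QZ_0=b$.
Add $h$ qubits with $Z=\sigma_z$, $X=\sigma_x$, $Q=0$. Define $\varphi_r$ by
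(\ref{eq:steps}) and let
\[
\psi=\sum_{r=0}^R\eta_r\,D_{w_r}\otimes\varphi_r .
\]
We check the equations for the symmetrization of this unnormalized vector.

An event with three letters $Q$ has probability zero. In an event with two
letters $Q$, both must fall on the two players, which happens with probability
$1/\binom n2$. Only the term $r=0$ contributes to the events in
(\ref{eq:test}), and $(Q\otimes Q)\varphi_0=\varphi_0$. So (\ref{eq:test})
follows from the same amplitudes as in Example \ref{ex:w}. Equation
(\ref{eq:gaps}) is clear.

By Lemma \ref{lem:move}(b) and (c), the three expressions in (\ref{eq:prop})
all equal $\|\varphi_r\|^2=\|P\varphi_s\|^2$. For the same reason $\langle
V(0,r,\id)\rangle=2\eta_rd_r\re\langle\varphi_r|\varphi_0\rangle$. So
(\ref{eq:out}) follows from (\ref{eq:theta}).

Finally, $\theta\|\psi\|^2\leqslant1$. Take $\theta|\psi\rangle\langle\psi|$,
put the missing weight on a state in which every particle has $Z_1=1$, and
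symmetrize. The added state contributes nothing to $p$.

\smallskip
(b) Suppose that there is such a point $p$. After dividing by $\theta$, we
have a limit strategy that satisfies the system. The constants in $O(\cdot)$
below depend only on $\mathcal T$, and not on $\varepsilon$ or on the
strategy.

Apply Lemma \ref{lem:find}. Put $\mathcal M=\bigoplus_{i<j}\mathcal M_{ij}$
and $\varphi_0=\bigoplus_{i<j}\varphi^{ij}$. The space $\mathcal M$ carries a
representation of $\mathfrak A\otimes_{\min}\mathfrak A$, and $\varphi_0$ is a
unit vector in $\ran P$. So $\varphi_0$ defines a state on $\mathfrak
B\otimes_{\min}\mathfrak B$. Define $\varphi_r\in\mathcal M$ by
(\ref{eq:steps}).

For $\chi=\bigoplus\chi^{ij}\in\mathcal M$ let $J_r\chi=\sum_{i<j}
D_{w_r}\otimes\chi^{ij}$. Then $J_r^*J_r=d_r\id$. Put
\[
\psi_r=E_r\psi/\eta_r,\qquad\delta_r=\|\psi_r-J_r\varphi_r\| .
\]
Lemma \ref{lem:find} gives $\delta_0=0$. The first equality in (\ref{eq:prop})
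gives $\|\psi_r\|^2/d_r\leqslant\|\psi_{s(r)}\|^2/d_{s(r)}$. So
$\|\psi_r\|^2\leqslant d_r$ for all $r$.

Let $V=V(s,r,U)$, where $P\varphi_s=\varphi_s$ or $U=\id$. By
(\ref{eq:gaps}) and Lemma \ref{lem:move}(a),
\[
\langle V\rangle=\sum_{s\leqslant t,t'\leqslant r}\eta_t\eta_{t'}
\langle\psi_t|V|\psi_{t'}\rangle .
\]
The terms with $t,t'>s$ are $O(\eta_{s+1}^2)$. In the other terms we replace
$\psi_s$ on one side by $J_s\varphi_s$, at a cost of $O(\eta_s^2\delta_s)$. By
Lemma \ref{lem:move}(b), only the terms with $\{t,t'\}=\{s,r\}$ then remain.
Moreover,
\[
\eta_r/\eta_s=\varepsilon_{s+1}\cdots\varepsilon_r\geqslant
\varepsilon_{s+1}^{1+1/8+1/64+\cdots}=\varepsilon_{s+1}^{8/7}.
\]
Dividing by $2\eta_s\eta_r$, we obtain
\begin{equation}\label{eq:key}
\frac{\langle V\rangle}{2\eta_s\eta_r}
=\re\langle\psi_r|J_rUP\varphi_s\rangle
+O\bigl(\delta_s\,\varepsilon_{s+1}^{-8/7}+\varepsilon_{s+1}^{6/7}\bigr).
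\end{equation}

We show by induction that $\delta_r=O(\varepsilon_r^{1/4})$ for $r\geqslant1$.
Let $s=s(r)$. Either $s=0$, or $\varepsilon_s=\varepsilon_{s+1}^8$ and the
inductive hypothesis applies. In both cases
$\delta_s=O(\varepsilon_{s+1}^2)$, so the error in (\ref{eq:key}) is
$O(\varepsilon_{s+1}^{6/7})$.

The component of $J_s\varphi_s$ with count $w_s$ is $J_sP\varphi_s$. So the
middle expression in (\ref{eq:prop}) equals
$\|P\varphi_s\|^2+O(\delta_s)=\|\varphi_r\|^2+O(\delta_s)$. By (\ref{eq:prop})
and (\ref{eq:key}), each of the three numbers
\[
\|\psi_r\|^2,\qquad\re\langle\psi_r|J_r\varphi_r\rangle,\qquad
\|J_r\varphi_r\|^2
\]
equals $d_r\|\varphi_r\|^2+O(\varepsilon_{s+1}^{6/7})$. Hence
$\delta_r=O(\varepsilon_{s+1}^{3/7})$. Since
$\varepsilon_{s+1}\leqslant\varepsilon_r$, the induction is complete.

Now apply (\ref{eq:key}) with $s=0$ and $U=\id$. It gives
\[
\frac{\langle V(0,r,\id)\rangle}{2\eta_rd_r}
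=\re\langle\varphi_r|\varphi_0\rangle+O(\varepsilon^{1/4}).
\]
By (\ref{eq:out}) and (\ref{eq:theta}),
$\langle\varphi_0|\Theta_i|\varphi_0\rangle=i+O(\varepsilon^{1/4})$ for
$i=0,1$. For small $\varepsilon$ this contradicts Lemma \ref{lem:algebra}(b).
\end{proof}

\subsubsection{From equations to payoffs.}

We can now prove part (iii) of Theorem \ref{thm:main}.

\medskip
\begin{proof}
Call a pair $(\varepsilon,\mathbf f)$ \emph{admissible} if
$\varepsilon\in(0,1)$ is rational and $\mathbf f$ is a rational vector with
$\theta\,\mathbf f\cdot\mathbf b>1$. To such a pair we assign the problem
$\Gamma=\Gamma_y$ with $y=\mathbf A_\varepsilon^{\mathsf T}\mathbf f$. We
claim the following.
\begin{enumerate}
\item[(A)] If $\mathcal T$ halts, then
$v_q(\Gamma)\geqslant\theta\,\mathbf f\cdot\mathbf b>1$ for every admissible
pair.
\item[(B)] If $\mathcal T$ does not halt, then $v_q(\Gamma)=v_c(\Gamma)=1$ for
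some admissible pair.
\end{enumerate}
Statement (A) follows from Proposition \ref{prop:system}(a) and Lemma
\ref{lem:tree}. For (B), choose $\varepsilon$ as in Proposition
\ref{prop:system}(b). The compact convex set $\mathbf A_\varepsilon\mathcal C$
contains $0$ and does not contain $\theta\mathbf b$. So there is a vector
$\mathbf f$ with
\[
\max_{p\in\mathcal C}\mathbf f\cdot\mathbf A_\varepsilon p<1<
\theta\,\mathbf f\cdot\mathbf b .
\]
The inequalities are strict, so $\mathbf f$ can be taken rational. Lemma
\ref{lem:tree} then gives (B).

\smallskip
\emph{Other types.} To obtain type $(3,2)$, merge $\mathsf z$ and $\mathsf q$
into one information set with actions $0,1,*$. At a former node of $\mathsf
z$, let $*$ lead to a copy of the subtree that follows $0$. At a former node
of $\mathsf q$, let $*$ lead to the subtree that follows $Q$, and let $0$ and
$1$ lead to copies of the subtree that follows $\id-Q$. The depth is
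unchanged.

A strategy for the new problem gives a strategy for the old one with the same
payoff, by putting $Z_1=M_1$ and $Q=M_*$. The pure strategy that always plays
$1$ still earns $1$. So (B) is preserved. The strategy of Proposition
\ref{prop:system}(a) defines the measurement $(M_0,M_1,M_*)=(Z_0-Q,Z_1,Q)$, so
(A) is preserved too. Every type in part (iii) is obtained from $(2,2,2)$ or
$(3,2)$ by duplicating actions and adding unused labels. Neither operation
changes $v_c$ or $v_q$.

\smallskip
\emph{The three conclusions.} By (A) and (B), $\mathcal T$ does not halt if
and only if some admissible pair gives a problem with $v_c=1$ and no quantum
advantage. Given an oracle for quantum advantage, we can search for such a
pair while simulating $\mathcal T$. This decides the halting problem.

Conversely, for each $d$ Tarski's algorithm decides whether a strategy with
$\dim\mathcal H\leqslant d$ earns more than $v_c$. So the problems with an
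advantage form a recursively enumerable set, which gives Turing equivalence. A
computable bound on $d$ would make this set decidable, so there is no such
bound.

Finally, suppose that an algorithm computes $v_q$ within error $1$. By
rescaling the payoffs it computes $v_q$ to any precision. We could then search
for an admissible pair with $v_q(\Gamma)<\theta\,\mathbf f\cdot\mathbf b$.
Such a pair exists exactly when $\mathcal T$ does not halt, which is again a
contradiction.
\end{proof}

The theorem has a direct reading in terms of Bell inequalities. Average the
payoff of $\Gamma$ over all permutations of the particles. The result is a
permutationally invariant Bell expression for $n$ parties, with one setting
for each information set. By symmetrization, its local bound is $v_c(\Gamma)$
and its quantum bound is $v_q(\Gamma)$, even if the parties may use different
devices and an asymmetric state.

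\begin{corollary}
Consider permutationally invariant Bell inequalities with rational
coefficients, where the number of parties is part of the input. Suppose that
each party has three binary settings, or one ternary and one binary setting.
Then it is undecidable whether such an inequality has a quantum violation, and
its quantum bound is uncomputable.
\end{corollary}

\section{Conclusion}

We have determined, for every type of decision problem, whether one can decide
if a permutation-invariant entangled state beats exchangeable classical
signals. The driver of \cite{frackiewicz} has a single information set, and
his gain can be reproduced classically. A second binary information set allows
a strictly quantum gain, which qubits with classical labels already achieve in
full. One more information set, or one more action, makes the question
undecidable. In particular, for every $d$ there is a problem with three binary
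information sets in which entanglement helps, but particles of dimension at
most $d$ do not.

Two restrictions of the result suggest further work. The depth of our trees
grows with the Turing machine, and we do not know whether a single tree with
variable payoffs suffices. Also, the advantage may be tiny in comparison with
the largest payoff. We do not know whether $v_q$ remains uncomputable when the
payoffs lie in $[0,1]$ and a fixed additive error is allowed.

\end{document}
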